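# Randomized NP-hardness of unique sparse recovery and its block RIC–ROC threshold for orthonormal blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ge proved that block orthogonal matching pursuit (BOMP) recovers every block $K$-sparse signal when $\gamma_K=\delta_K+\sqrt K\theta_{K,1}<1$. We ask how far any efficient algorithm can go beyond such conditions. We first show that, for all fixed $C\ge 2$ and $\eta>0$, no polynomial-time algorithm recovers $K$-sparse signals of length $n$ from exact measurements under the condition $\delta_{CK}\le 1-n^{-\eta}$, unless NP = RP. Recovery is therefore hard even when the measurements determine every $K$-sparse signal. We then consider matrices with orthonormal blocks of unrestricted lengths. The same hardness holds under the additional condition $\gamma_K\le 2+\eta$. Under $\gamma_K\le 2-\eta$, a branching version of BOMP lists all block $K$-sparse solutions in quasi-polynomial time. Under $\ell_2$ bounded noise its list contains the true support, provided the nonzero blocks are large enough.

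## 1. Introduction

Compressed sensing seeks to reconstruct a sparse vector $x\in\mathbb R^n$ from
$$y=\Phi x+e,\tag{1}$$
where $\Phi\in\mathbb R^{m\times n}$ is known and $e$ is an error. In the block model, $x$ is divided into blocks $x[1],\dots,x[l]$ of lengths $d_1,\dots,d_l$, and $\Phi$ into matching column blocks $\Phi[i]$. The signal is block $K$-sparse if at most $K$ blocks are nonzero. Blocks of length one give standard sparsity.

We assume $l\ge2$ and $K\le l$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_{2,1}=\sum_i\|x[i]\|$. A subscript $T$ denotes restriction to the blocks in $T$.

The block restricted isometry constant (RIC) $\delta_K$ is the least number such that
$$(1-\delta_K)\|x\|^2\le\|\Phi x\|^2\le(1+\delta_K)\|x\|^2$$
for all block $K$-sparse $x$. The block restricted orthogonality constant (ROC) $\theta_{K,1}$ is the least number such that
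$$|\langle\Phi x,\Phi\tilde x\rangle|\le\theta_{K,1}\|x\|\|\tilde x\|$$
whenever $x$ is block $K$-sparse, $\tilde x$ is block $1$-sparse, and their block supports are disjoint.

Sharp conditions are known for several algorithms. Examples are $\delta_{2K}<1/\sqrt2$ for $\ell_1$ minimization of standard sparse signals [5] and $\delta_{K+1}<1/\sqrt{K+1}$ for BOMP [22]. Chen and Ge [6] proved the sharp BOMP condition
$$\gamma_K:=\delta_K+\sqrt K\,\theta_{K,1}<1.\tag{2}$$
We say that $\Phi$ has *orthonormal blocks* if $\Phi[i]'\Phi[i]=I$ for all $i$. For such matrices, (2) follows from the block coherence condition $(2K-1)\mu<1$ of [12], where $\mu=\max_{i\ne j}\|\Phi[i]'\Phi[j]\|$.

The weaker condition $\delta_{2K}<1$ already guarantees that exact measurements determine $x$. The usual reason for demanding more is that $\ell_0$ minimization is NP-hard [17]. That reduction, however, does not ensure that its matrices identify sparse signals. This paper asks whether recovery is hard when they do, and at which value of $\gamma_K$ the hardness begins.

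### 1.1. The branching BOMP algorithm

For orthonormal blocks and every fixed $\eta>0$, we show that the condition
$$\delta_K+\sqrt K\,\theta_{K,1}\le2-\eta$$
allows all block $K$-sparse solutions to be listed in time $l^{O(\log l)}$ times a polynomial in the input length. The exponent does not depend on the block lengths or on the magnitudes of the blocks. We also show that lists of length $l^{\Omega(\log l)}$ occur under every fixed bound on $\gamma_K$ greater than $1$.

Abo Khamis, Gilbert, Ngo and Rudra [1] bounded lists of solutions with limited overlap and asked for listing algorithms. Dragotti and Lu [10] gave one for the union of the Fourier and canonical bases. Searching over several greedy paths was proposed in [15]. Our algorithm branches over short descriptions of the interference between blocks. The enumeration of small samples follows the algorithmic use of Maurey's empirical method, as in [3].

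Let $\theta>0$ and $\beta\ge1$ be rational parameters. Put $E=\Phi'\Phi-I$, with submatrices $E[i,j]$, $E[T,j]$ and $E[\cdot,j]$. Let $g$ be the least odd integer exceeding $\log_2l$. For a positive integer $p$, a *hint of size $p$* consists of

- at most $p^2$ pairs $(j_s,\sigma_s)$, each a block index and a sign, and
- a $g\times64p^2$ array whose entries are block indices or blanks.

Given a selected set $\Lambda$ and a residual $r\ne0$, a hint determines a set $F$ as follows. Put $c=\Phi'r$. Let $w_j$ be the integer power of two with $\|c[j]\|\le w_j<2\|c[j]\|$, and put $u_j=c[j]/w_j$. If $c[j]=0$, put $w_j=0$ and $u_j=0$. Let $R$ be the integer power of two with $2\sqrt\beta\|r\|\le R<4\sqrt\beta\|r\|$. These roundings keep all computations rational. Define
$$\tau=\frac{\theta R}{p},\qquad \zeta=\frac{\tau}{\theta^2}\sum_s\sigma_sE[\cdot,j_s]u_{j_s},\qquad Y_j(i)=\frac{4R^2\langle E[i,j]u_j,\zeta[i]\rangle}{\|\zeta[i]\|^2},\tag{3}$$
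with $Y_j(i)=0$ if $i$ is blank or $\zeta[i]=0$. Average $Y_j$ over each row of the array, and let $M_j$ be the median of the $g$ averages. Finally, put
$$F=\{j\notin\Lambda:\ \langle u_j,c[j]\rangle-M_j>3\tau\}.\tag{4}$$

A *schedule* attaches hints to some of the iterations $1,\dots,K$, so that the squares of their sizes sum to at most $Q=\lfloor2^{29}\beta^8K\theta^2\rfloor$. We write $P_\Lambda$ for the orthogonal projection onto the range of $\Phi_\Lambda$.

**Algorithm 1. The branching BOMP algorithm**

Input: $\Phi$, $y$, $K$, $\theta$, $\beta$ and a noise level $\varepsilon\ge0$. Run the following for every schedule.

1. Set $\Lambda=\emptyset$ and $r=y$. Repeat Steps 2 and 3 while $\|r\|>\varepsilon$, at most $K$ times.
2. If the iteration has no hint, add to $\Lambda$ an index maximizing $\|\Phi[j]'r\|$. Otherwise add the set (4).
3. Abandon the schedule if $|\Lambda|>K$. Otherwise set $r=(I-P_\Lambda)y$.
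4. If $\|r\|\le\varepsilon$ at the end, output $\Lambda$ and the least squares estimate supported on $\Lambda$.

### 1.2. Hardness when the signal is uniquely determined

We say that an algorithm *recovers under a condition* if, for every rational $\Phi$ with $m<n$ satisfying the condition and every rational block $K$-sparse $x$, it computes $x$ from $(\Phi,K,\Phi x)$. It may be randomized, with success probability at least $1/2$.

Fix an integer $C\ge2$ and $\eta>0$. Assuming NP $\ne$ RP, we prove that no polynomial-time algorithm recovers under either of the following conditions:

- all blocks have length one and $\delta_{CK}\le1-n^{-\eta}$;
- the blocks are orthonormal, of unrestricted lengths, $\delta_{CK}\le1-l^{-\eta}$, and $\gamma_K\le2+\eta$.

The closest earlier hardness results are these. Çivril [7] proved NP-hardness for any fixed positive coherence, and asked for hardness in terms of the RIC. Over finite fields, Dumer, Micciancio and Sudan [11] proved hardness of decoding up to any fixed fraction greater than $1/2$ of the minimum distance, which is outside the uniqueness radius. Bhattiprolu, Guruswami, Lee and Ren [4] proved that the sparsest nonzero vector of a real subspace is hard to approximate. We know of no earlier NP-hardness result for exact recovery when every $2K$ columns are independent.

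Our reduction borrows two ideas. One is to turn a gap in rank into a gap in support, as in [2, 4]. The other is to use the kernel of a random matrix as a real code with many sparse Boolean words [4]. We combine these with a lifting of Sherali–Adams type [20] and an argument in the spirit of flat extension theorems [8]. This controls every sparse vector of the lifted system.

Section 2 collects the lemmas. Section 3 analyzes Algorithm 1, Section 4 proves the hardness results, and Section 5 discusses their scope.

## 2. The main lemmas

**Lemma 2.1.** *Suppose that $\Phi$ has orthonormal blocks. Then:*

1. *$\|E[T,j]\|\le\theta_{K,1}$ for all $j$ and all $|T|\le K$;*
2. *$\delta_K\le\gamma_K/2$;*
3. *$\delta_K\le(K-1)\mu$ and $\gamma_K\le(2K-1)\mu$.*

*Proof.* Since $E[j,j]=0$, item 1 is the definition of the ROC applied to $T\setminus\{j\}$ and $\{j\}$. It gives
$$\|E[T,T]v\|^2=\sum_{j\in T}\|E[j,T]v\|^2\le K\theta_{K,1}^2\|v\|^2.$$
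Hence $\delta_K\le\sqrt K\theta_{K,1}$, which is item 2. For block $K$-sparse $v$ we have
$$|\langle v,Ev\rangle|\le\mu\sum_{i\ne j}\|v[i]\|\|v[j]\|\le(K-1)\mu\|v\|^2.$$
Also $\theta_{K,1}\le\sqrt K\mu$ by the Cauchy–Schwarz inequality. This proves item 3. $\square$

The next lemma will bound the total size of the hints.

**Lemma 2.2.** *Let $x$ be block $K$-sparse and $0<a<1$. Let $U_1\supseteq\dots\supseteq U_q$ be nonempty subsets of its block support with $\|x_{U_{s+1}}\|\le(1-a)\|x_{U_s}\|$ for $s<q$. Then*
$$\sum_{s=1}^q\frac{\|x_{U_s}\|_{2,1}^2}{\|x_{U_s}\|^2}\le\frac K{a^2}.$$

*Proof.* Put $U_s=\emptyset$ for $s>q$, and $f_s=|U_s\setminus U_{s+1}|^{1/2}$. Then $\sum_sf_s^2\le K$, and
$$\|x_{U_s}\|_{2,1}\le\sum_{i\ge0}f_{s+i}\|x_{U_{s+i}}\|\le\|x_{U_s}\|\sum_{i\ge0}(1-a)^if_{s+i}.$$
Divide by $\|x_{U_s}\|$ and apply the triangle inequality in $\ell_2$ with respect to $s$. $\square$

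We now prepare the reduction. Fix a positive integer $C$, let $k$ be large, and put
$$h=4Ck,\qquad N_0=k(2k^2)^{4C},\qquad N=2kN_0,\qquad\rho=8C+3.$$
Exponents written $O(1)$ depend only on the fixed constants.

Partition $\{1,\dots,N\}$ into groups $G_1,\dots,G_k$, and split each $G_i$ into halves $G_i^0,G_i^1$ of size $N_0$. A *selection* is a vector $c\in\{0,1\}^N$ with exactly one $1$ in each group. It *encodes* $s\in\{0,1\}^k$ if its $1$ in $G_i$ lies in $G_i^{s_i}$ for every $i$.

**Lemma 2.3.** *Let $A$ be an $h\times N$ matrix with independent entries, each the difference of two independent uniform elements of $\{1,\dots,k\}$.*

1. *For each fixed $s\in\{0,1\}^k$, with probability at least $1/e$ some selection $c$ encoding $s$ satisfies $Ac=0$.*
2. *With probability $1-o(1)$, every set $S$ of $Ck$ indices has a subset $J$ with $|J|<\rho$ such that*
$$\|v\|\le k^{O(1)}\big(\|Av\|+\|v_J\|\big)\quad\text{for all }v\text{ supported in }S.\tag{5}$$

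*Proof.* For item 1, note that the characteristic function $\varphi$ of an entry is nonnegative. Put $p_j=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi^j$. By Fourier inversion, a sum of $j$ entries equals zero with probability $p_j$, and equals any other given value with probability at most $p_j$. A sum of $k$ entries has at most $2k^2$ possible values, so $p_k\ge1/(2k^2)$. Hölder's inequality gives $p_{k-j}\le p_k^{1-j/k}$.

Let $Y$ count the selections that encode $s$ and lie in $\ker A$. Then $\mathbb EY=N_0^kp_k^h$. At most $\binom kjN_0^{2k-j}$ ordered pairs of selections encoding $s$ agree in exactly $j$ groups. Conditioning on the columns used by the first selection shows that both lie in $\ker A$ with probability at most $p_k^hp_{k-j}^h\le p_k^{2h-4Cj}$. Therefore
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\Big(1+\frac{p_k^{-4C}}{N_0}\Big)^k\le\Big(1+\frac1k\Big)^k\le e.$$
The Cauchy–Schwarz inequality now gives $\Pr(Y>0)\ge1/e$.

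For item 2 we use a quantitative form of Odlyzko's argument [18]. Every $t$-dimensional subspace of $\mathbb R^S$ has a basis matrix $Z$ with entries in $[-1,1]$, of which $t$ rows form the identity. To see this, take any basis matrix, multiply it by the inverse of a $t\times t$ submatrix of largest absolute determinant, and use Cramer's rule.

Put $\sigma=1/(4\sqrt{Ck})$. Let $V_S$ be the span of the right singular vectors of $A_S$ with singular values at most $\sigma$. Suppose that $\dim V_S\ge\rho$, and take such a basis $Z$ of a $\rho$-dimensional subspace of $V_S$. Every entry of $A_SZ$ has absolute value at most $1/4$.

Round the entries of $Z$ to the nearest multiples of $1/(4Ck^2)$, obtaining $\tilde Z$. The identity rows are unchanged, and each entry of the product changes by at most $1/8$. Hence all entries of $A_S\tilde Z$ lie in $(-1/2,1/2)$.

There are at most $(8Ck^2+1)^{Ck\rho}\le k^{3Ck\rho}$ candidates for $\tilde Z$. Fix one, and condition on the columns of $A_S$ that do not correspond to its $\rho$ identity rows. Each of the remaining $h\rho$ entries has at most one admissible integer value, which it takes with probability at most $1/k$. So the probability that $\dim V_S\ge\rho$ for some $S$ is at most
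$$N^{Ck}k^{3Ck\rho}k^{-4Ck\rho}=\big(2^{4C+1}/k\big)^{Ck}=o(1).$$

Now suppose that $\dim V_S<\rho$. Take a basis $Z$ of $V_S$ as above, and let $J$ index its identity rows. Write $v=a+b$ with $a\in V_S$ and $b\perp V_S$. Then $\|b\|\le\|Av\|/\sigma$ and
$$\|a\|=\|Za_J\|\le\sqrt{\rho Ck}\,\big(\|v_J\|+\|b\|\big).$$
This proves (5). $\square$

We also use the isolation lemma of Mulmuley, Vazirani and Vazirani.

**Lemma 2.4** ([16]). *Give the elements of $\{1,\dots,N\}$ independent uniform weights in $\{1,\dots,2N\}$. Any fixed nonempty family of subsets has a unique member of least total weight with probability at least $1/2$.*

## 3. Recovery conditions via the branching BOMP algorithm

We analyze Algorithm 1 under the assumptions
$$\Phi\text{ has orthonormal blocks},\qquad\theta_{K,1}\le\theta,\qquad\delta_K\le1-1/\beta.\tag{6}$$
The eigenvalues of $\Phi_T'\Phi_T$ then lie in $[1/\beta,\beta]$ whenever $|T|\le K$. Let $x$ in (1) be block $K$-sparse with block support $T$, and suppose that
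$$\|e\|\le\varepsilon,\qquad\|x[i]\|\ge96\beta^2\varepsilon\quad(i\in T).\tag{7}$$
In the noiseless case, (7) holds with $\varepsilon=0$. The next lemma shows that a short hint makes progress whenever the ordinary BOMP step might fail.

**Lemma 3.1.** *Assume (6) and (7). Let $\Lambda\subsetneq T$, $U=T\setminus\Lambda$ and $r=(I-P_\Lambda)y$. Then $\|r\|>\varepsilon$, and at least one of the following holds.*

*(a) Every maximizer of $\|\Phi[j]'r\|$ lies in $U$.*

*(b) Some hint of size $p\le576\beta^2\theta\|x_U\|_{2,1}/\|x_U\|$ gives a set $F\subseteq U$ with $\|x_F\|^2\ge\|x_U\|^2/(16\beta^2)$.*

*Proof.* As in [6], write $\bar r=(I-P_\Lambda)\Phi x=\Phi\nu$, where $\nu$ is supported in $T$ and $\nu_U=x_U$. Then $\|r-\bar r\|\le\varepsilon$. The vector $c=\Phi'r$ vanishes on $\Lambda$, and
$$c[j]=\nu[j]+E[j,T]\nu_T+\Phi[j]'(r-\bar r).\tag{8}$$
Put
$$b=\|\bar r\|,\qquad\tau_0=\frac{b^2}{48\beta\|x_U\|_{2,1}}.$$
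We have $\beta b^2\ge\|\nu\|^2\ge\|x_U\|^2>0$ and $\|x_U\|^2\ge\|x_U\|_{2,1}\min_{i\in T}\|x[i]\|$. Hence (7) gives $\tau_0\ge2\varepsilon$ and $b\ge96\varepsilon$. In particular,
$$\|r\|>\varepsilon,\qquad\|r-\bar r\|\le b/2,\qquad\|\nu\|\le R\le6\sqrt\beta\,b.\tag{9}$$

Suppose first that $\theta R<\tau_0$. Since $b^2=\sum_{j\in U}\langle x[j],\Phi[j]'\bar r\rangle$, some $j\in U$ satisfies
$$\|c[j]\|\ge b^2/\|x_U\|_{2,1}-\varepsilon\ge47\tau_0.$$
For $j\notin T$, (8) gives $\|c[j]\|\le\theta R+\varepsilon<2\tau_0$. Thus (a) holds.

Now suppose that $\theta R\ge\tau_0$, and take $p=\lceil\theta R/\tau_0\rceil$. Then $p\le2\theta R/\tau_0$. By (9) and $b\ge\|x_U\|/\sqrt\beta$, this gives the bound on $p$ in (b). Moreover $\varepsilon\le\tau_0/2\le\tau\le\tau_0$. Put $a_j=E[T,j]u_j$, so that $\|a_j\|\le\theta$ by Lemma 2.1.

*Choice of the pairs.* We use the perceptron argument. Start from $z=0$. While some $j$ has $|\langle a_j,\nu_T-z\rangle|>\tau$, record $j$ and the sign $\sigma$ of this inner product, and add $\sigma\tau\theta^{-2}a_j$ to $z$. Each update decreases $\|\nu_T-z\|^2$ by more than $\tau^2/\theta^2=R^2/p^2$. So there are at most $p^2$ updates. At the end $z=\zeta_T$, with $\zeta$ as in (3), and
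$$\|z\|\le2R,\qquad|\langle a_j,\nu_T-z\rangle|\le\tau\quad\text{for all }j.\tag{10}$$

*Choice of the array.* Draw its entries independently. Each is $i\in T$ with probability $\|\zeta[i]\|^2/(4R^2)$, and is blank with the remaining probability. For one entry,
$$\mathbb EY_j=\langle a_j,z\rangle,\qquad\mathbb EY_j^2\le4R^2\|a_j\|^2\le4p^2\tau^2.$$
By Chebyshev's inequality, a row average differs from $\langle a_j,z\rangle$ by more than $\tau$ with probability at most $1/16$. The median does so with probability at most $2^g16^{-g/2}<1/l$. Hence some array satisfies $|M_j-\langle a_j,z\rangle|\le\tau$ for all $j$. Fix such an array.

*The selected set.* Put $s_j=\langle u_j,\nu[j]\rangle$. By (8) and (10),
$$\big|\langle u_j,c[j]\rangle-M_j-s_j\big|\le3\tau.$$
Since $s_j=0$ outside $T$, we obtain $F\subseteq U$. We also obtain $s_j\le6\tau$ for $j\in U\setminus F$.

By (9), $2\langle r,\bar r\rangle\ge\|r\|^2+\frac34b^2\ge\sqrt3\,b\|r\|$. Therefore
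$$\sum_{j\in U}w_js_j=\langle r,\bar r\rangle\ge\frac{\sqrt3}{2}b\|r\|,\qquad\sum_{j\in U}w_j^2\le4\beta\|r\|^2.$$
The Cauchy–Schwarz inequality and the bound $s_j\le\|x[j]\|$ on $U$ give
$$\frac{3b^2}{16\beta}\le\sum_{j\in U}\max(s_j,0)^2\le\|x_F\|^2+6\tau\|x_U\|_{2,1}\le\|x_F\|^2+\frac{b^2}{8\beta}.$$
Thus $\|x_F\|^2\ge b^2/(16\beta)\ge\|x_U\|^2/(16\beta^2)$, and (b) holds. $\square$

### 3.1. Exact list recovery in the noiseless case

**Theorem 3.2.** *Under (6), Algorithm 1 with $\varepsilon=0$ outputs exactly the block $K$-sparse solutions of $\Phi x=y$. Their number is at most*
$$l^{O(\beta^8K\theta^2\log l)}.$$
*On rational data, the running time is at most this quantity times a polynomial in the input length. In particular, for orthonormal blocks with $\gamma_K\le2-\eta$, where $0<\eta\le1$, the bound is $l^{O(\eta^{-8}\log l)}$.*

*Proof.* Every output is a block $K$-sparse solution. Conversely, fix such a solution $x$. Starting from $\Lambda=\emptyset$, use no hint when Lemma 3.1(a) holds, and use the hint of (b) otherwise. Each iteration adds a nonempty subset of $T\setminus\Lambda$, and the run does not stop while $\Lambda\ne T$. It therefore reaches $T$ within $K$ iterations. Least squares then returns $x$, since $\Phi_T$ is injective.

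We check that these hints form a schedule. Let $p_1,\dots,p_q$ be their sizes, and let $U_1,\dots,U_q$ be the sets $U$ at the corresponding iterations. By (b),
$$\|x_{U_{s+1}}\|\le\Big(1-\frac1{32\beta^2}\Big)\|x_{U_s}\|.$$
Lemma 2.2 gives
$$\sum_sp_s^2\le576^2\beta^4\theta^2\cdot32^2\beta^4K\le2^{29}\beta^8K\theta^2.$$

To count the schedules, use an alphabet consisting of the $2l$ signed indices, a blank and a separator. A hint of size $p$, its iteration number and a separator take at most $67gp^2$ symbols. So there are at most $(2l+2)^{67gQ}$ schedules. Each iteration is computed directly from the input, the set $\Lambda$ and the hint, in time polynomial in the input length and $Q$.

For the last assertion, Lemma 2.1 allows $\beta=\lceil2/\eta\rceil$ and any rational $\theta$ with $2\le\sqrt K\theta\le4$. $\square$

The order $\log l$ of the exponent cannot be reduced, even just above (2).

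**Theorem 3.3.** *For every $\eta>0$ there is $c_\eta>0$ with the following property. For infinitely many $l$, there are $K$, $y$ and a matrix with $l$ unit columns such that $\gamma_K\le1+\eta$ and $y$ has at least $l^{c_\eta\log l}$ different $K$-sparse representations.*

*Proof.* Fix an odd prime $q$ with $q/(q-1)<1+\eta$. Order the space $V=\mathbb F_q^a$ arbitrarily, and put $K=q^a$. For $t\in\mathbb F_q$ let $f_t=e_t-q^{-1}\mathbf 1\in\mathbb R^q$, where $e$ denotes a coordinate vector. For $u,w\in V$ define
$$\psi_{u,w}=\sum_{v\ne u}\pm\,e_{\{u,v\}}\otimes f_{w\cdot v},$$
with the plus sign exactly when $u<v$. These $l=K^2$ vectors have squared norm $(K-1)(1-1/q)$.

Two vectors with different index pairs have inner product $1/q$ or $1/q-1$. If their first indices differ, this holds because they share a single pair $\{u,v\}$. If their first indices agree, it follows from $\sum_{v\in V}\langle f_{w\cdot v},f_{\tilde w\cdot v}\rangle=0$ for $w\ne\tilde w$.

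Append the coordinate $\sqrt{1/2-1/q}$ to each vector and normalize. The resulting matrix has $\mu=1/(2K(1-1/q)-1)$. By Lemma 2.1, $\gamma_K\le1+\eta$ for large $a$.

For every symmetric $a\times a$ matrix $M$ over $\mathbb F_q$, the terms of $\sum_u\psi_{u,Mu}$ cancel in pairs. So the indicator vectors of the $q^{a(a+1)/2}$ sets $\{(u,Mu):u\in V\}$ have the same measurements. Since $l=q^{2a}$, the theorem follows. $\square$

### 3.2. List recovery under $\ell_2$ bounded noise

**Theorem 3.4.** *Assume (6) and (7). Within the bounds of Theorem 3.2 on list length and time, Algorithm 1 outputs a list containing the true block support $T$ and an estimate $\hat x$ with $\|\hat x-x\|\le\sqrt\beta\,\varepsilon$.*

*Proof.* Lemma 3.1 allows noise, so the schedule constructed in the proof of Theorem 3.2 reaches $\Lambda=T$. At that point $\|r\|=\|(I-P_T)e\|\le\varepsilon$, and the run stops. Its output satisfies $\|\hat x-x\|=\|\Phi_T^\dagger e\|\le\sqrt\beta\,\varepsilon$. $\square$

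## 4. Hardness of recovery under the conditions on block RIC and ROC

We reduce from positive one-in-three satisfiability, which is NP-complete [19, 13]. An instance is a set of triples from $\{1,\dots,k\}$. It is satisfiable if some $s\in\{0,1\}^k$ has exactly one $1$ in every triple. By adding unused variables, we may assume that $k$ is large.

Draw $A$ as in Lemma 2.3 and, independently, weights $\omega$ as in Lemma 2.4. Let $W\in\{1,\dots,2Nk\}$. In variables $c_1,\dots,c_N$, define the linear forms
$$\ell_i=\sum_{u\in G_i}c_u,\qquad\ell=\ell_1,\qquad s_i=\sum_{u\in G_i^1}c_u.$$
Let $\mathcal Q$ consist of the following forms:

- $\ell_i-\ell$ for every $i$;
- the entries of $Ac$, and $\langle\omega,c\rangle-W\ell$;
- $s_{i_1}+s_{i_2}+s_{i_3}-\ell$ for every triple $\{i_1,i_2,i_3\}$;
- $c_uc_v$ for all distinct $u,v$ in the same group.

A *witness* is a selection at which all these forms vanish. Every witness encodes a satisfying assignment. Call $(A,\omega,W)$ *good* if $A$ has the property in Lemma 2.3(2) and there is exactly one witness. By Lemmas 2.3 and 2.4, a satisfiable instance has
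$$\Pr\big((A,\omega,W)\text{ is good for some }W\big)\ge\tfrac12\big(e^{-1}-o(1)\big)\ge\tfrac16.\tag{11}$$

We now linearize. The unknown is an array $X$ indexed by $\{1,\dots,N\}^{\rho+2}$. Its block $X[u]$ consists of the entries with first index $u$. Define a linear functional $L$ on forms of degree $\rho+2$ by
$$L(c_{u_1}\cdots c_{u_{\rho+2}})=X_{u_1,\dots,u_{\rho+2}}\qquad(u_1\le\dots\le u_{\rho+2}).$$
Let $\Psi X=y_0$ be the system made of these equations:

- entries of $X$ whose indices differ by a permutation are equal;
- $L(ff_1)=0$ for every $f\in\mathcal Q$ and every monomial $f_1$ of complementary degree;
- $L(\ell^{\rho+2})=1$.

The dimensions of $\Psi$ and the absolute values of its integer entries are $k^{O(1)}$. A witness $c$ gives the block $k$-sparse solution $X=c^{\otimes(\rho+2)}$. The following lemma is the main step of the reduction.

**Lemma 4.1.** *If $(A,\omega,W)$ is good, then $\|X\|\le k^{O(1)}\|\Psi X\|$ for every block $Ck$-sparse $X$.*

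*Proof.* Call a number *small* if its absolute value is at most $k^{O(1)}\|\Psi X\|$. For forms of the same degree at most $\rho+2$, write $f\equiv\tilde f$ if $L((f-\tilde f)f_1)$ is small for every monomial $f_1$ of complementary degree.

There are only $k^{O(1)}$ monomials. So these relations may be multiplied by forms with coefficients of size $k^{O(1)}$, within the degree bound, and $k^{O(1)}$ of them may be added. Below, such operations are nested to a depth depending only on $C$, so all exponents are uniform. By the definition of $\Psi$, we have $f\equiv0$ for $f\in\mathcal Q$, and $L(\ell^{\rho+2})$ is small. We must show that every entry of $X$ is small.

*Step 1: reduction to a few variables.* Choose a set $S$ of size $Ck$ containing the block support of $X$. The symmetry equations give $c_u\equiv0$ for $u\notin S$. Hence each entry of $A_Sc_S$ is $\equiv0$. By (5), the map $v\mapsto(A_Sv,v_J)$ has a left inverse of norm $k^{O(1)}$. It follows that, for every $u$,
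$$c_u\equiv\sum_{v\in J}z_{uv}c_v,\qquad|z_{uv}|\le k^{O(1)}.\tag{12}$$
For $u,v$ in the same group $G_i$ we also have
$$c_uc_v\equiv0\quad(u\ne v),\qquad c_u^2\equiv c_u\ell_i\equiv c_u\ell.\tag{13}$$

Choose a set $I$ of exactly $\rho$ groups whose union contains $J$. A *pattern* $\pi$ is a set consisting of one index from each of these groups. Put
$$m_\pi=\prod_{u\in\pi}c_u,\qquad\lambda_\pi=L(m_\pi\ell^2).$$

Consider any monomial of degree $\rho+2$. By (12), it is equivalent to a combination, with coefficients $k^{O(1)}$, of monomials in the variables indexed by $J$. By (13), each of these is equivalent to zero or to
$$\ell^{\rho+2-|J_1|}\prod_{v\in J_1}c_v,$$
where $J_1\subseteq J$ meets each group at most once. For each group $G_i$ in $I$ missed by $J_1$, replace one factor $\ell$ by $\ell_i$. The result is $\sum_{\pi\supseteq J_1}m_\pi\ell^2$. In view of the symmetry equations, it therefore suffices to show that every $\lambda_\pi$ is small.

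*Step 2: a point associated with each pattern.* Define $p^\pi\in\mathbb R^N$ as follows. On the groups in $I$ it is the indicator of $\pi$. Elsewhere, put $p_u^\pi=\sum_{v\in J\cap\pi}z_{uv}$. Relations (12) and (13) give
$$m_\pi c_u\equiv p_u^\pi\,m_\pi\ell\qquad\text{for every }u.$$
Apply this once for the linear forms in $\mathcal Q$ and twice for the quadratic ones. For every $f\in\mathcal Q$ we obtain
$$0\equiv m_\pi f\,\ell^{2-\deg f}\equiv f(p^\pi)\,m_\pi\ell^2.$$
Thus
$$f(p^\pi)\lambda_\pi\ \text{ is small for every }f\in\mathcal Q.\tag{14}$$

*Step 3: rounding.* Suppose that $|f(p^\pi)|\le\xi\le1$ for all $f\in\mathcal Q$. The sum of $p^\pi$ over a group in $I$ is $1$, so its sum over any group is within $2\xi$ of $1$. In each group, at most one entry exceeds $\sqrt\xi$ in absolute value. Hence $p^\pi$ is within $3N\sqrt\xi$ of a selection $c$ in every coordinate.

The linear forms in $\mathcal Q$ have integer coefficients of size $k^{O(1)}$. For a suitable $\xi=k^{-O(1)}$, their values at $c$ are therefore integers of absolute value less than $1$, and $c$ agrees with $\pi$ on the groups in $I$. So $c$ is a witness extending $\pi$.

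There is only one witness. For all patterns but one, some $f\in\mathcal Q$ must therefore satisfy $|f(p^\pi)|>\xi$, and then $\lambda_\pi$ is small by (14). Finally,
$$\sum_\pi m_\pi\ell^2=\ell^2\prod_{G_i\in I}\ell_i\equiv\ell^{\rho+2}.$$
So $\sum_\pi\lambda_\pi$ is small, and the remaining $\lambda_\pi$ is small as well. $\square$

### 4.1. Standard sparse signals

**Theorem 4.2.** *Fix an integer $C\ge2$ and $\eta>0$, and let all blocks have length one. Unless NP = RP, no polynomial-time algorithm recovers under the condition*
$$\delta_{CK}\le1-n^{-\eta}.$$

*Proof.* Carry out the construction above with $6C$ in place of $C$, and let $d$ be the block length of $X$. In Steps 1 and 2 we assume that $(A,\omega,W)$ is good.

*Step 1: removing the blocks.* Let $G$ be a $D\times d$ sign matrix in which a uniformly random row has unbiased, four-wise independent entries. The standard construction has $D\le16d^4$. It evaluates all polynomials of degree at most three at $d$ points of a field of characteristic two, and applies a nontrivial additive character.

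We have $G'G=DI$, and a random row $a$ satisfies $\mathbb E\langle a,v\rangle^4\le3\|v\|^4$. By the Paley–Zygmund inequality, at least $3D/16>D/6$ entries of $Gv$ have absolute value at least $\|v\|/2$.

For $z=(z_1,\dots,z_N)$ with $z_u\in\mathbb R^D$, put $X[u]=G'z_u/D$ and
$$Bz=\big(\Psi X,\ (z_u-GX[u])_{u\le N}\big),\qquad b=(y_0,0).$$
The witness $c$ gives a solution $z^*$ of $Bz=b$, namely $z_u^*=G\,c^{\otimes(\rho+2)}[u]$. It has at most $K_1=kD$ nonzero entries. It also determines $c$, because $z_u^*\ne0$ exactly when $c_u=1$.

Let $z$ have at most $CK_1$ nonzero entries. At most $6Ck$ of its pieces $z_u$ have $D/6$ or more nonzero entries. Every other piece vanishes at some coordinate where $GX[u]$ has absolute value at least $\|X[u]\|/2$. For these pieces,
$$\|X[u]\|\le2\|z_u-GX[u]\|.$$
So $X$ is within $2\|Bz\|$ of a block $6Ck$-sparse array. Lemma 4.1 and $\|\Psi\|\le k^{O(1)}$ give $\|X\|\le k^{O(1)}\|Bz\|$, and hence $\|z\|\le k^{O(1)}\|Bz\|$. After dividing $B$ and $b$ by an integer of size $k^{O(1)}$, we have
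$$\|B\|\le1,\qquad\|Bz\|\ge k^{-O(1)}\|z\|\quad\text{for all }CK_1\text{-sparse }z.\tag{15}$$

*Step 2: padding.* Let $q$ be a power of $4$. DeVore's matrix [9] has as its columns the normalized indicators of the graphs of the polynomials of degree at most two over $\mathbb F_q$. It is rational, has size $q^2\times q^3$, and has coherence at most $2/q$.

Let $\Phi$ be the direct sum of $B$ and this matrix. Put $K=K_1$, and extend the signal and the measurements by zeros. The RIC of a direct sum is the larger of the two RICs. So (15) and Lemma 2.1 give
$$\delta_{CK}\le\max\{1-k^{-O(1)},\ 2CK/q\}.$$
A sufficiently large $q=k^{O(1)}$ ensures that $m<n$ and $\delta_{CK}\le1-n^{-\eta}$.

*Step 3: deciding satisfiability.* Suppose that a polynomial-time recovery algorithm exists. Draw $A$ and $\omega$. For every $W$, construct the instance above, which takes polynomial time whether or not the triple is good. Run the algorithm for its allotted time, read an assignment from its output, and accept only if that assignment is satisfying.

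An unsatisfiable instance is never accepted. By (11), a satisfiable one is accepted with probability at least $1/12$. Repeating the procedure shows that NP = RP. $\square$

**Remark 1.** Multiplying these matrices by a sufficiently small scalar keeps $\delta_{CK}<1$ and makes $\sqrt K\theta_{K,1}\le\eta$. Without normalization, recovery is therefore already hard under $\gamma_K\le1+\eta$. This is why we study the threshold for orthonormal blocks.

### 4.2. Matrices with orthonormal blocks

The sharpness example of Chen and Ge [6] is built from vertices of a regular simplex tensored with an identity matrix. We show that a small perturbation of such a block simplex can carry the hard instances just constructed.

**Theorem 4.3.** *Fix an integer $C\ge2$ and $0<\eta\le1$. Unless NP = RP, no polynomial-time algorithm recovers under the condition that $\Phi$ has orthonormal blocks, of unrestricted lengths, and*
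$$\delta_K+\sqrt K\,\theta_{K,1}\le(2K-1)\mu\le2+\eta,\qquad\delta_{CK}\le1-l^{-\eta}.$$

*Proof.* Take $B$, $b$, $z^*$ and $K_1$ from Step 1 of the preceding proof, with $\lceil14C/\eta\rceil$ in place of $C$. Let $n_1$ be the number of columns of $B$. Compute the orthogonal projection $P$ onto $\ker B$ and some solution $z^0$ of $Bz=b$. Both are rational and can be found in polynomial time. If there is no solution, the triple is not good and we discard it.

Choose $H$ so that $H-1$ is a power of $4$ in $[3K_1/\eta,\,12K_1/\eta]$, and put $K=H+K_1\le14K_1/\eta$. For $1\le i\le H$ let
$$\psi_i=(H-1)^{-1/2}\sum_{j\ne i}\pm\,e_{\{i,j\}},$$
with the plus sign exactly when $i<j$. These rational unit vectors sum to zero, and their mutual inner products are $-1/(H-1)$. Put
$$\alpha=\frac{4H^2-1}{4H^2+1},\qquad t=\frac{4H}{4H^2+1}.$$
Then $\alpha^2+t^2=1$, $\alpha\ge1/2$ and $1/2\le tH\le1$.

A signal $x=(v_1,\dots,v_H,z)$ has $H$ blocks $v_i\in\mathbb R^{n_1}$, followed by the $n_1$ entries of $z$ as blocks of length one. With $\bar v=H^{-1}\sum_iv_i$, define
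$$\Phi x=\Big(\alpha\sum_i\psi_i\otimes v_i,\ \ z+tHP\bar v,\ \ tH(I-P)\bar v\Big),\qquad y=(0,z^0,0).$$
Taking $z=z^*$ and every $v_i=(z^0-z^*)/(tH)$ gives a block $K$-sparse solution. It reveals the witness.

The blocks are orthonormal because $\alpha^2+t^2=1$. The product $\Phi[i]'\Phi[j]$ for two different long blocks is $(t^2-\alpha^2/(H-1))I$. For a long and a short block it has norm at most $t$, and for two different short blocks it is zero. Thus $\mu\le1/(H-1)$, and Lemma 2.1 gives
$$\gamma_K\le(2K-1)\mu\le2+\frac{2K_1+1}{H-1}\le2+\eta.$$

It remains to bound $\delta_{CK}$. We have
$$\|x\|^2=\sum_i\|v_i-\bar v\|^2+H\|\bar v\|^2+\|z\|^2$$
and
$$\|\Phi x\|^2=\frac{\alpha^2H}{H-1}\sum_i\|v_i-\bar v\|^2+\|z+tHP\bar v\|^2+t^2H^2\|(I-P)\bar v\|^2.\tag{16}$$
The last two terms of (16) sum to at most
$$(\|z\|+\|\bar v\|)^2\le(1+1/H)\big(\|z\|^2+H\|\bar v\|^2\big).$$
Hence $\|\Phi\|^2\le H/(H-1)\le3/2$.

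Now let $x$ be block $CK$-sparse. Then $z$ has at most $\lceil14C/\eta\rceil K_1$ nonzero entries. Since $Bz=B(z+tHP\bar v)$, (15) gives $\|z\|\le k^{O(1)}\|\Phi x\|$. The last two terms of (16) then give a bound of the same form for $\|\bar v\|$, and the first term gives one for the differences $v_i-\bar v$. Therefore $\delta_{CK}\le1-k^{-O(1)}$.

Finally, pad with DeVore's matrix as before, treating its columns as blocks of length one. A sufficiently large $q=k^{O(1)}$ preserves $\mu\le1/(H-1)$ and gives $m<n$ and $\delta_{CK}\le1-l^{-\eta}$. Step 3 of the preceding proof completes the argument. $\square$

## 5. Discussion

For matrices with orthonormal blocks of unrestricted lengths, a fixed bound $\gamma$ on $\delta_K+\sqrt K\theta_{K,1}$ leads to three regimes.

| Bound | Recovery from exact measurements |
|---|---|
| $\gamma<1$ | The solution is unique, and BOMP finds it [6]. |
| $1<\gamma<2$ | The longest list of solutions has length $l^{\Theta(\log l)}$, and every list can be computed in quasi-polynomial time. |
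| $\gamma>2$ | There is no polynomial-time algorithm unless NP = RP, even if the matrix identifies every block $K$-sparse signal. |

The middle regime is not NP-hard under randomized reductions unless NP has randomized quasi-polynomial algorithms. In this sense the constant $2$ is sharp. The same table holds with $(2K-1)\mu$ in place of $\gamma_K$, since both constructions bound the block coherence.

Theorem 4.2 concerns recovery with a matrix that is promised to identify sparse signals. It differs from the hardness of computing the RIC [21]. It also differs from the lower bounds in [23, 14], which concern prediction from noisy data, because our measurements are exact. In coding terms, it shows that a real linear code is hard to decode from a number of errors that is an arbitrarily small fixed fraction of its minimum distance.

The results have several limits. The reductions are randomized. The gap $1-\delta_{CK}$ that they produce is inverse polynomial, and padding makes its exponent arbitrarily small; we do not prove hardness for a constant gap. Theorem 4.3 uses blocks of polynomial length. The constants in Algorithm 1 are too large for practical use. Finally, we have not treated the boundary value $\gamma=2$, or the exact cost of finding a single solution when $1<\gamma<2$.
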